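\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Hub-Based Platoon Formation: A Coin-Tossing Proof of the Structure of Optimal Release Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the two structural theorems of Johansson, Nekouei, Sun, Johansson, and M{\aa}rtensson on releasing truck platoons from a hub over a finite horizon. If the hub's reward is convex, then its value function is convex and it is optimal to release all waiting trucks or none. If each follower earns a fixed profit and waiting has a positive linear cost, then a threshold policy is optimal. We replace the release of a fraction $p$ of the trucks by the release of all trucks with probability $p$. One application of Jensen's inequality shows that nothing is lost, and the structural properties follow without backward induction. The argument allows dependent arrivals, with a threshold that depends on the observed history. The single-hub theorem for independent arrivals is a special case. The two-hub theorem, where the preceding hub has independent arrivals and the travel time is fixed, needs one more paragraph and no filtering equations.
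\end{abstract}

\section{Introduction}

\subsection{Motivation}

\IEEEPARstart{T}{rucks} save fuel by driving in platoons, and hubs along a highway give them a place to meet. A hub coordinator that holds trucks back obtains longer platoons but pays for the delay. Since future arrivals are unknown, deciding how many trucks to release is a stochastic control problem.

Johansson \emph{et al.}~\cite{Johansson2024} showed that this problem has a simple solution in two cases: when the arrivals at the hub are independent, and when the hub is fed by an optimally operated hub with independent arrivals. For a convex reward, the coordinator never needs to split the waiting trucks. For their piecewise-linear reward, it only needs to compare the number of trucks with a threshold. These two theorems underlie the decentralized algorithms in~\cite{Johansson2024}. Our purpose is to derive both from a single observation.

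\subsection{Related work}

Platoon formation at one hub with independent and identically distributed arrivals was studied in~\cite{Johansson2020,Adler2020}. Threshold rules have a longer history in dispatching and batch service, see~\cite{Ross1969,Deb1973}, and monotone value functions for batch service were obtained in~\cite{Papadaki2002}.

The closest work is~\cite{Johansson2024}, whose single-hub proof consists of two backward inductions. The first propagates convexity through the Bellman equation by relaxing the decision set to an interval and maximizing a convex function over it. The second combines convexity with the threshold at the next time step to bound the increments of the value function. The two-hub proof introduces a Bayesian filter for the state of the preceding hub, shows that the filter resets, and repeats both inductions on a larger state space. A general bang-bang principle of the same inductive kind was given in~\cite{Azimzadeh2015}. There, decisions are written as fractions, which makes the decision set independent of the state. We use fractions for the same purpose.

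Our other tools also have precedents. Reading a fraction as a probability is the idea behind randomized rounding~\cite{Raghavan1987} and randomized stopping~\cite{Gyongy2008}. Comparing two systems that differ by one customer is a standard coupling in queueing control. It is used for batching in~\cite[App.~B.2]{Christou2026}, and a related increment bound appears in~\cite[Lemma~2]{Wang2026}. From~\cite{Johansson2024} we keep two ideas: the threshold comes from a monotone difference between releasing and holding, and an arriving platoon reveals that the preceding hub was emptied. What this paper adds is the rounding of an entire release policy at once, which removes the need to propagate any property of the value function.

\subsection{Contributions}

The structural theorems are due to~\cite{Johansson2024}. Our contributions concern their proof:
\begin{itemize}
\item For a convex reward, we express the value function as a supremum over \emph{schedules}, which only specify when the hub is emptied. Convexity and the all-or-nothing property are immediate from this formula.
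\item For the piecewise-linear reward, we obtain the threshold by following one extra truck through a fixed schedule. This step uses neither convexity of the value function nor thresholds at later time steps.
\item We prove these properties once, for arbitrarily dependent arrivals that the hub does not influence. In the two-hub model, it then remains only to identify which part of the history matters. No filter, transition probability, or observation probability is computed.
\end{itemize}

\subsection{Outline}

Section~\ref{Sec:system} describes the model. Sections~\ref{Sec:single} and~\ref{Sec:two} state the single-hub and two-hub theorems, and Section~\ref{Sec:conclusion} concludes. The complete proofs are in the two appendices.

\section{System model}\label{Sec:system}

We use the model of~\cite{Johansson2024}, fix a hub $h$, and omit its index. At time step $s\in\{0,\dots,T\}$, the coordinator observes $Y_s=(X_s,\Theta_s)\in\mathbb Z_{\geq0}^2$. Here $X_s$ counts the trucks that enter the highway at the hub, and $\Theta_s$ counts those that come from hub $h-1$. These arrivals are not affected by the decisions at hub $h$, and any trucks initially present are counted in $X_0$. With $A_s=X_s+\Theta_s$, the number of trucks at the hub obeys
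\begin{equation}\label{Eq:dynamics}
N_{s+1}=N_s-U_s+A_{s+1},
\end{equation}
where $U_s\in\{0,\dots,N_s\}$ is the number released. The hub is emptied at the end, so $U_T=N_T$.

Releasing $u$ out of $n$ trucks earns the reward $R(n,u)$, where $R$ is convex on $\{(n,u):0\leq u\leq n\}$. The main example is the piecewise-linear reward
\begin{equation}\label{Eq:reward}
R(n,u)=\max\big(0,b(u-1)\big)-c(n-u),
\end{equation}
with a profit $b\geq0$ per follower and a waiting cost $c>0$ per truck and time step.

Let $y$ be a history, \emph{i.e.}, a value of $(Y_0,\dots,Y_t)$ with positive probability. A \emph{policy} from the state $N_t=n$ selects each $U_s$, $s\geq t$, as a function of $Y_{t+1},\dots,Y_s$. This includes state feedback, since $N_s$ is then a function of the same observations. The value function is
\begin{equation}\label{Eq:value}
V_t(n,y)=\sup_{\text{policies}}\E\Big[\sum_{s=t}^T R(N_s,U_s)\,\Big|\,y\Big].
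\end{equation}
Let $G_t(n,u,y)$ be the same supremum restricted to policies with $U_t=u$. Thus $V_t(n,y)=\max_u G_t(n,u,y)$, and a maximizer $u$ is called an \emph{optimal decision}. The principle of dynamic programming (DP)~\cite{Bertsekas} states that a policy is optimal if it always makes optimal decisions, and that, for $t<T$,
\begin{multline}\label{Eq:bellman}
G_t(n,u,y)=R(n,u)\\
+\E\big[V_{t+1}\big(n-u+A_{t+1},(y,Y_{t+1})\big)\,\big|\,y\big],
\end{multline}
with $V_T(n,\cdot)=R(n,n)$. We need \eqref{Eq:bellman} only as a means of computing the thresholds.

\begin{remark}
Finiteness of expectations is implicit in~\cite{Johansson2024}. We assume throughout that the arrivals have finite means and that the values in \eqref{Eq:value} are finite. For the reward \eqref{Eq:reward}, the first condition implies the second. A convex reward is bounded below by an affine function, so all expected rewards exist and expectations may be taken in either order.
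\end{remark}

\section{Decentralized release policy:\\ single-hub approach}\label{Sec:single}

In this section, the hub maximizes its own expected reward for a given arrival distribution. We first state the result for arbitrary arrivals and then write out the independent case.

\subsection{Arbitrary arrival case}

\begin{theorem}\label{Thm:single}
In the model of Section~\ref{Sec:system}, for every time step $t$ and history $y$:
\begin{itemize}
\item The function $n\mapsto V_t(n,y)$ is convex.
\item In every state $n$, one of the decisions $0$ and $n$ is optimal.
\end{itemize}
If $R$ is given by \eqref{Eq:reward}, there is an integer $\rho_t(y)\geq1$ such that
\begin{equation}\label{Eq:policy}
u_t^*=\begin{cases} n&\text{if } n\geq\rho_t(y),\\ 0&\text{if } n<\rho_t(y)\end{cases}
\end{equation}
is an optimal decision. One can take $\rho_T(y)=1$ and, for $t<T$,
\begin{equation}\label{Eq:threshold}
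\rho_t(y)=\min\{n\geq1: G_t(n,n,y)\geq G_t(n,0,y)\},
\end{equation}
so the thresholds are obtained by DP from \eqref{Eq:bellman}. If $Y_0,\dots,Y_T$ are independent, then $V_t$, $G_t$, and $\rho_t$ do not depend on $y$.
\end{theorem}

\begin{proof}
See Appendix~\ref{App:single}.
\end{proof}

The idea is as follows. Where a given policy would release two out of five trucks, a second coordinator empties its own hub with probability $2/5$. Along every arrival sequence, the second coordinator holds and releases the same numbers of trucks as the first one on average. Since the reward is convex, the added variability cannot hurt it.

As in~\cite{Johansson2024}, the theorem describes one optimal decision and does not exclude ties. For example, every decision is optimal when $R=0$.

\subsection{Independent arrival case}

For independent arrivals, Theorem~\ref{Thm:single} gives all the assertions of~\cite[Theorem~1]{Johansson2024}. The recursion \eqref{Eq:bellman} reduces to
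\begin{align*}
V_t(n)=\max\big\{&R(n,n)+\E[V_{t+1}(A_{t+1})],\\
&R(n,0)+\E[V_{t+1}(n+A_{t+1})]\big\}.
\end{align*}
For the reward \eqref{Eq:reward}, the threshold $\rho_t$ is the smallest $n\geq1$ at which the first term attains the maximum.

\section{Decentralized release policy:\\ two-hub approach}\label{Sec:two}

In this section, the arrivals $\Theta_s$ are generated by the preceding hub, as in~\cite[Sec.~IV-A]{Johansson2024}. Hub $h-1$ releases all its trucks or none, according to a function of the time step and its own state. The optimal policy of Theorem~\ref{Thm:single} for independent arrivals is of this kind. Each released truck exits the highway with probability $l$, and otherwise reaches hub $h$ after a fixed travel time of $k$ steps. The arrivals at hub $h-1$ at the different time steps, the exit choices, and $X_0,\dots,X_T$ are mutually independent.

Let $w_t$ be the time elapsed since trucks last arrived from hub $h-1$. That is, $w_{-1}=0$ and
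\begin{equation}\label{Eq:w}
w_t=\begin{cases} 0&\text{if }\Theta_t>0,\\ w_{t-1}+1&\text{if }\Theta_t=0.\end{cases}
\end{equation}

\begin{theorem}\label{Thm:two}
In the two-hub model above, for every time step $t$:
\begin{itemize}
\item The functions $V_t$ and $G_t$ depend on the history only through $w_t$.
\item The function $n\mapsto V_t(n,w_t)$ is convex.
\item In every state $n$, one of the decisions $0$ and $n$ is optimal.
\end{itemize}
If $R$ is given by \eqref{Eq:reward}, then the rule \eqref{Eq:policy} is optimal with a threshold $\rho_t(w_t)$, which is obtained by DP on the pairs $(n,w)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{App:two}.
\end{proof}

Theorem~\ref{Thm:two} is~\cite[Theorem~2]{Johansson2024}. The form of the policy is already supplied by Theorem~\ref{Thm:single}. The assumptions on hub $h-1$ serve only to compress the history into one counter.

\section{Conclusion and future work}\label{Sec:conclusion}

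This paper derived the single-hub and two-hub theorems of~\cite{Johansson2024} from one rounding argument. The argument also shows that, for the piecewise-linear reward, dependence among the arrivals preserves the threshold form, although the threshold may then depend on the whole history. The results concern a hub that maximizes its own reward, and they do not solve the joint problem of all hubs on a highway. A question for future work is how much of the history a hub must remember when it is preceded by two or more hubs.

\appendices

\section{Proof of Theorem~\ref{Thm:single}}\label{App:single}

The case $t=T$ is immediate. Fix $t<T$ and $y$, condition on $y$ throughout, and write $V(n)$ and $G(n,u)$.

A \emph{schedule} is a sequence $\xi=(\xi_t,\dots,\xi_T)$ in which $\xi_s\in\{0,1\}$ is a function of $Y_{t+1},\dots,Y_s$ and $\xi_T=1$. In particular, $\xi_t$ is a constant. A schedule prescribes the releases $U_s=\xi_sN_s$, which are feasible from every initial state $n$. Let $J(n,\xi)$ be the resulting expected reward.

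\emph{Rounding.} We claim that
\begin{equation}\label{Eq:sup}
V(n)=\sup_\xi J(n,\xi).
\end{equation}
Schedules are policies, so only ``$\leq$'' needs a proof. Take any policy from $n$, with states $N_s$ and releases $U_s$, and put $p_s=U_s/N_s$, where $0/0=1$. Let $Z=(Z_t,\dots,Z_T)$ consist of uniform variables on $(0,1)$, independent of each other and of the arrivals, and set
\[
\xi_s=\mathbf 1\{Z_s\leq p_s\}.
\]
For each value of $Z$, this is a schedule. Let $M_s$ be its state, starting from $M_t=n$.

Fix the arrivals, and hence all the $p_s$, and let $\E_Z$ denote the average over $Z$. Since $M_s$ depends only on $Z_t,\dots,Z_{s-1}$, it is independent of $\xi_s$. Therefore
\[
\E_Z[M_{s+1}]=(1-p_s)\E_Z[M_s]+A_{s+1}.
\]
By \eqref{Eq:dynamics}, $N_s$ satisfies the same recursion with the same initial value. Hence $\E_Z[M_s]=N_s$ and $\E_Z[\xi_sM_s]=p_sN_s=U_s$, and Jensen's inequality gives
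\begin{equation}\label{Eq:jensen}
R(N_s,U_s)\leq\E_Z[R(M_s,\xi_sM_s)].
\end{equation}
Sum over $s$ and average over the arrivals. The expected reward of the policy is at most $\E_Z[J(n,\xi)]$, which proves \eqref{Eq:sup}. Rounding leaves a first decision of $0$ or $n$ unchanged, so for $n\geq1$ we have also proved
\begin{equation}\label{Eq:branches}
G(n,0)=\sup_{\xi:\,\xi_t=0}J(n,\xi),\quad G(n,n)=\sup_{\xi:\,\xi_t=1}J(n,\xi).
\end{equation}

\emph{All or nothing.} For $n\geq1$, equations \eqref{Eq:sup} and \eqref{Eq:branches} give $V(n)=\max\{G(n,0),G(n,n)\}$. For $n=0$, the only decision is~$0$.

\emph{Convexity.} For a fixed schedule and fixed arrivals, every state and every release is an affine function of $n$. Thus $J(\cdot,\xi)$ is convex, and so is the supremum \eqref{Eq:sup}.

\emph{Threshold.} Let $R$ be given by \eqref{Eq:reward} and let $n\geq1$. Fix a schedule and add one truck to the initial state. This truck costs $c$ per step until the hub is first emptied, and it then earns $b$ as one more follower. Nothing else changes. Hence $J(n+1,\xi)-J(n,\xi)$ equals $b$ if $\xi_t=1$, and is at most $b-c$ if $\xi_t=0$. By \eqref{Eq:branches},
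\begin{align*}
G(n+1,n+1)&=G(n,n)+b,\\
G(n+1,0)&\leq G(n,0)+b-c.
\end{align*}
So $G(n,n)-G(n,0)$ grows by at least $c>0$ with each additional truck. The minimum in \eqref{Eq:threshold} therefore exists, and \eqref{Eq:policy} is optimal.

\emph{Independent arrivals.} By their definitions, $V_t$, $G_t$, and $\rho_t$ depend on $y$ only through the conditional distribution of $(Y_{t+1},\dots,Y_T)$. For independent arrivals, this distribution is the same for every $y$.\hfill$\qed$

\begin{remark}
The reward in~\cite{Johansson2024} is described as convex in $u$ and $n$, which we have read as joint convexity. Separate convexity alone is insufficient, since $R(n,u)=-nu$ gives $V_T(n)=-n^2$. The proof in~\cite{Johansson2024} needs convexity of $u\mapsto R(n,u)$, $n\mapsto R(n,0)$, and $n\mapsto R(n,n)$, and these three conditions also suffice here. The last two make $J(\cdot,\xi)$ convex, and \eqref{Eq:jensen} follows from
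\begin{align*}
R(N_s,U_s)&\leq p_sR(N_s,N_s)+(1-p_s)R(N_s,0)\\
&\leq \E_Z[p_sR(M_s,M_s)+(1-p_s)R(M_s,0)].
\end{align*}
\end{remark}

\section{Proof of Theorem~\ref{Thm:two}}\label{App:two}

By Theorem~\ref{Thm:single} and the last step of its proof, it suffices to show that the conditional distribution of $(Y_s)_{s>t}$ depends on the history only through $w_t$. The recursion \eqref{Eq:bellman} then involves only the pairs $(n,w)$, by \eqref{Eq:w}. We may disregard the $X_s$, since they are independent of each other and of the sequence $(\Theta_s)$.

If $w_t=t+1$, then $\Theta_0=\dots=\Theta_t=0$, and there is only one history to consider. Otherwise, fix the value of $w_t$ and put $r=t-w_t$. Then $\Theta_r>0$, so hub $h-1$ released trucks at step $r-k$ and was left empty. Let $(\widetilde\Theta_s)_{s>r}$ be the arrivals obtained by restarting hub $h-1$ empty after step $r-k$, with the same subsequent arrivals and exit choices. This sequence depends only on the arrivals at hub $h-1$ after step $r-k$ and on the exit choices in the platoons released after that step. It is therefore independent of $(\Theta_0,\dots,\Theta_r)$, and it equals $(\Theta_s)_{s>r}$ whenever $\Theta_r>0$. Given the history, $(\Theta_s)_{s>t}$ thus has the distribution of
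\[
(\widetilde\Theta_s)_{s>t}\quad\text{given that}\quad \widetilde\Theta_s=0\ \text{ for all } r<s\leq t.
\]
This distribution is determined by $t$ and $r$, and hence by $t$ and~$w_t$.\hfill$\qed$

\end{document}
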